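# CONVERGENCE RATE OF POWER-LAW MOMENTUM FOR NON-SMOOTH CONVEX FUNCTIONS IN FIXED DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** No first order method has a worst-case rate better than $k^{-1/2}$ on Lipschitz convex functions when the dimension may grow with $k$. We show that in fixed dimension momentum alone can almost square this rate. For every $s\in(1/2,1)$ we construct a deterministic momentum method, with all coefficients fixed in advance, whose last iterate has error $O(k^{-s})$ on every Lipschitz convex function on $\mathbb R^n$ that has a minimizer. After the usual scaling the constant depends only on $n$ and $s$. It is obtained by compactness and is not explicit. The exponent cannot exceed $1$ for fixed-step methods that have non-negative coefficients and move steadily downhill on linear functions. In contrast, the non-smooth restart algorithm of Kizilkale, Chandrasekaran and Gu, with a constant step-size and any non-negative momentum coefficients, cannot beat $k^{-1/2}$ even in dimension four.

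**Key words.** Momentum, subgradient method, non-smooth convex optimization, restart, fractional derivative.

**AMS subject classifications.** 90C25, 90C60, 65K05, 26A33

## 1. Introduction.

Momentum is the standard way to accelerate gradient descent on smooth convex functions. A non-smooth function is usually smoothed first [13], which requires access to its structure. Kizilkale, Chandrasekaran and Gu [9] proposed to skip this step. Their algorithm NSMAGR applies momentum directly to subgradients, with a modified form of the restart test of [15]. On a maximum of affine functions it was much faster than the subgradient method in their experiments, and they left its convergence rate open. Later analyses of the restart test, such as [2, 3], assume a Lipschitz gradient or a proximal operator for the non-smooth part.

There is a classical obstacle to any such acceleration. Suppose that $f$ is $G$-Lipschitz and that we start within distance $R$ of a minimizer. In high dimension the best error that can be guaranteed after $k$ subgradients is $GR/\sqrt{k+1}$ [6, 12], and suitable step-sizes attain it with no momentum at all [20]. However, the hard functions have dimension growing with $k$. In fixed dimension, cutting plane methods converge geometrically [12], by solving a geometric subproblem at each step. It is natural to ask whether a method that only adds up subgradients with prescribed coefficients can also profit from fixed dimension. For smooth functions it cannot improve the order of convergence, since the lower bounds for such methods hold in every dimension [1].

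The difficulty with momentum is that each crossing of a kink can add energy to the iterates. Weak friction lets this energy build up, while strong friction or frequent restarts throw away the useful momentum. We will let the momentum remember its past with weights that decay like a power, so that oscillations are damped on every time scale.

In this paper we prove that, for each $s\in(1/2,1)$, the resulting method has error at most $C(n,s)GRk^{-s}$ on $\mathbb R^n$ (Theorem 3.9). The constant is not explicit, but it does not depend on any conditioning or on the number of affine pieces. We know of no earlier fixed-step method whose worst-case exponent exceeds $1/2$ in every fixed dimension. For sharp functions with known condition number $\kappa$, periodic restarts then halve the error bound every $O(\kappa^{1/s})$ steps in fixed dimension, in place of the classical $O(\kappa^2)$ [7, 17]. We also give three lower bounds:

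- The subgradient method cannot beat the exponent $1/2$ in the plane, under any rule for non-negative step-sizes.
- NSMAGR with a constant step-size cannot beat it in $\mathbb R^4$.
- No *downhill* fixed-step method (Definition 2.2) can beat the exponent $1$, even on the line.

Several ingredients are borrowed. The averaging in our method is that of Nesterov and Shikhman [14], and its weights are those of the L1 discretization of a fractional derivative [10]. Damping on several time scales was proposed in [11], and Yarotsky [18] used power-law memory to accelerate stochastic gradient descent on quadratics. The proof follows the rescaling method of Simon [16]. It uses a bounded variation argument from the theory of reflected processes [4] and a multiplier of the Zames–Falb type [21].

## 2. The Algorithm.

We want to minimize a convex $G$-Lipschitz function $f:\mathbb R^n\to\mathbb R$. We assume that it has a minimizer $x^*$ with $\|x_0-x^*\|\le R$, and we write $f^*=f(x^*)$. At step $k$ we receive an arbitrary subgradient $g_k\in\partial f(x_k)$.

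**Definition 2.1.** *A fixed-step method has the form*
$$x_k=x_0-\sum_{j<k}h_{kj}\,g_j,$$
*where the numbers $h_{kj}$ are chosen before the run. They may depend on $n$, $G$, $R$ and the total number of steps.*

**Definition 2.2.** *A fixed-step method is downhill if all $h_{kj}\ge0$ and the sums $r_k=\sum_{j<k}h_{kj}$ satisfy $0=r_0<r_1<r_2<\cdots$.*

The second condition says that every step makes progress on a non-constant linear function. The subgradient method and the heavy-ball method, with any prescribed positive step-sizes and non-negative momentum coefficients, are downhill.

Fix $s\in(1/2,1)$ and put
$$c_j=(j+1)^{1-s}-j^{1-s},\qquad \beta_j=c_{j-1}-c_j\quad(j\ge1).$$
The $\beta_j$ are positive, sum to $1$, and decay like $j^{-1-s}$. Our method, which we call PLM, is Algorithm 1.

**Algorithm 1** Power-law momentum

```
Choose x_0 ∈ R^n and α > 0
for k ≥ 0 do
    Choose g_k ∈ ∂f(x_k)
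    z_{k+1} = β_1 z_k + β_2 z_{k−1} + ... + β_k z_1 − α g_k
    x_{k+1} = x_0 + (z_1 + ... + z_{k+1})/(k + 2)
end for
```

PLM is a fixed-step method with non-negative coefficients. Set $z_k=0$ for $k\le0$. If $n=1$ and every $g_k=-1$, induction gives $z_0<z_1<z_2<\cdots$, so the averages $x_k-x_0$ increase strictly. Thus PLM is downhill. It uses no function values and no tests, and it does not need to know $n$ or the number of steps.

## 3. Convergence rate of PLM.

Replace $f$ by $\alpha\lambda^{-2}(f(x_0+\lambda x)-f^*)$, where $\lambda=R+\alpha G$. Until Theorem 3.9 we may then assume
$$\alpha=1,\qquad x_0=0,\qquad f^*=0,\qquad \|g_k\|\le1,\qquad\|x^*\|\le1. \tag{1}$$

Let $S(k)=z_1+\dots+z_k$, so that $x_k=S(k)/(k+1)$. Extend $S$ linearly between integers and by zero to negative times. Define
$$DX(t)=\int_0^\infty\big(X(t)-X(t-h)\big)\,\nu(h)\,dh,\qquad \nu(h)=s(1-s)h^{-1-s}.$$
Then
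$$DS(k)=(1-s)\int_0^k(k-u)^{-s}S'(u)\,du=\sum_{j<k}c_jz_{k-j},$$
and the update rule says that $DS(k+1)-DS(k)=-g_k$. Hence $P=-DS$ satisfies
$$P(k)=g_0+\dots+g_{k-1}.$$

Let $\eta\in(0,1-s)$ be a small number depending only on $s$, to be fixed in Lemma 3.7. Put
$$b=\frac{1+s+\eta}{2},\qquad a=b-s,\qquad\text{so that}\quad s<b<1,\quad a+b=1+\eta .$$
Our goal is a Hölder bound of exponent $b$ for $S$. The letter $C$ denotes a constant that may change from line to line.

We will use two facts about Hölder functions. First, let $X$ be $b$-Hölder with constant $H$ on a half-line $(-\infty,t_0]$. The relation $P=-DX$ makes sense up to an additive constant if it is written as
$$P(t)-P(u)=-\int_0^\infty\big[X(t)-X(t-h)-X(u)+X(u-h)\big]\nu(h)\,dh. \tag{2}$$
The bracket has norm at most $2H\min(h,|t-u|)^b$. So $P$ is $a$-Hölder with constant $CH$. By dominated convergence, (2) is preserved under pointwise limits with $H$ bounded.

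The second fact is Young's inequality [19]. If $X$ and $P$ are Hölder on the points $t_0<\dots<t_r$, with exponents $b,a$ and constants $H_1,H_2$, then
$$\Big|\sum_{i<r}\big(P(t_{i+1})-P(t_i)\big)^T\big(X(t_i)-X(t_0)\big)\Big|\le CH_1H_2(t_r-t_0)^{1+\eta}, \tag{3}$$
where $C$ depends only on $\eta$.

### 3.1. Averaging over windows.

For integers $K\ge1$ let
$$H_K=\max_{0\le j<k\le K}\frac{\|S(k)-S(j)\|}{(k-j)^b}.$$
The interpolated function $S$ is $b$-Hölder on $(-\infty,K]$ with constant $3H_K$. The first lemma shows that the mean subgradient over a window is an approximate subgradient.

**Lemma 3.1.** *Let $H\ge H_K$, $0\le i<j\le K$ and $\ell=j-i$. Then, with $C$ depending only on $s$ and $\eta$,*
$$|f(x_k)-f(x_i)|\le \frac{CH^2\ell^\eta}{i+1}\qquad(i\le k<j), \tag{4}$$
$$f(x_i)-f(y)\le\frac{(P(j)-P(i))^T(x_i-y)}{\ell}+\frac{CH^2\ell^\eta}{i+1}\qquad(y\in\mathbb R^n). \tag{5}$$
*If also $2i<K$ and $H\ge K^{1-b}$, then*
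$$f(x_i)\le CH^2(i+1)^{\eta-1}. \tag{6}$$

*Proof.* For $i\le k<l\le K$ we have $k^b(l-k)^{1-b}\le l+1$, and therefore
$$\|x_l-x_k\|\le\frac{H(l-k)^b}{l+1}+\frac{Hk^b(l-k)}{(k+1)(l+1)}\le\frac{2H(l-k)^b}{i+1}.$$
Let $\bar f$ and $\bar g$ be the means of $f(x_k)$ and $g_k$ over $i\le k<j$, and put $e=H^2\ell^\eta/(i+1)$. Averaging the subgradient inequalities and using (3) gives
$$\bar f-f(y)\le\bar g^T(x_i-y)+Ce. \tag{7}$$

Since $\|\bar g\|\le CH\ell^{a-1}$, taking $y=x_k$ shows that $\bar f$ exceeds the smallest value in the window by at most $Ce$. Hence the mean over any subwindow of length at least $\ell/3$ is within $3Ce$ of $\bar f$. A window of length $\ell\ge2$ splits into two with lengths in $[\ell/3,2\ell/3]$. Repeat this splitting down to the single index $k$. The errors form a geometric series, so $|f(x_k)-\bar f|\le Ce$. This proves (4) and turns (7) into (5).

For (6), use (5) with $y=x^*$ and $\ell=i+1$, and note that $\|x_i-x^*\|\le H\ell^{b-1}+1\le2H\ell^{b-1}$. ∎

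### 3.2. The limiting paths.

If the desired Hölder bound fails, rescaling will produce an object of the following kind.

**Definition 3.2.** *Let $X,P:J\to\mathbb R^n$ and $F:J\to\mathbb R$, where $J$ is an interval. Let $\mathcal C$ be the convex hull of $(0,0)$ and the points $(X(u),F(u))$, $u\in J$. The triple $(X,P,F)$ is admissible if the following hold.*

- *$X$ is locally $b$-Hölder, $P$ is locally $a$-Hölder, and $F$ is continuous.*
- *The increments of $P$ lie in the linear span of $X(J)$.*
- *Each compact subinterval has a constant $C$ such that, for all $t<t+h$ in it and all $(y,c)\in\mathcal C$,*
$$h\,(F(t)-c)\le\big(P(t+h)-P(t)\big)^T(X(t)-y)+Ch^{1+\eta}. \tag{8}$$

It is enough to check (8) at the points that generate $\mathcal C$. Apart from compactness, the next lemma is the only place where finite dimension is used.

**Lemma 3.3.** *For an admissible triple, $P$ has bounded variation on compact subintervals. For every continuous curve $(y(t),c(t))$ in $\mathcal C$ we have the inequality of measures*
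$$(F(t)-c(t))\,dt\le(X(t)-y(t))^TdP(t). \tag{9}$$

*Proof.* Choose a basis $X(u_1),\dots,X(u_r)$ of the span $V$ of $X(J)$. The simplex with these vertices and $0$ contains a closed ball of $V$, with some center $y_0$ and radius $\delta>0$. Each $y$ in this ball belongs to a pair $(y,c)\in\mathcal C$ with $c\le\max_i|F(u_i)|$.

If $\Delta=P(t+h)-P(t)$ is non-zero, use $y=y_0+\delta\Delta/\|\Delta\|$ in (8). On a fixed compact subinterval this gives
$$\delta\|\Delta\|\le\Delta^T(X(t)-y_0)+Ch.$$
Sum over a partition. By (3) the right side is bounded independently of the partition, so $P$ has bounded variation.

Now sum (8), with $(y,c)=(y(t),c(t))$, over partitions of any compact subinterval. Letting the mesh tend to zero gives (9). ∎

A continuous path of bounded variation has no quadratic variation. This is how the term $\sum_k\|g_k\|^2$ of the usual subgradient analysis disappears. We first apply this to paths that start from rest.

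**Lemma 3.4.** *Let $Y$ be $b$-Hölder on $(-\infty,1]$ and zero on $(-\infty,0]$. Put $X(t)=Y(t)/t$ and $P=-DY$. If $(X,P,F)$ is admissible on $(0,1]$ and $0\le F(t)\le Ct^{\eta-1}$, then $Y=0$.*

*Proof.* Put $\Phi(t)=tF(t)$ for $t>0$ and $\Phi(t)=0$ otherwise. This function is continuous, bounded and non-negative. For $h>0$ the point $(Y(t-h),\Phi(t-h))/t$ belongs to $\mathcal C$. So (9) gives, for $0<t_0<t_1\le1$,
$$\int_{t_0}^{t_1}\big(Y(t)-Y(t-h)\big)^TdP(t)\ \ge\ \int_{t_0}^{t_1}\big(\Phi(t)-\Phi(t-h)\big)dt\ \ge\ -C\min(h,t_0).$$
Integrating against $\nu(h)\,dh$ yields
$$\tfrac12\|P(t_0)\|^2-\tfrac12\|P(t_1)\|^2=-\int_{t_0}^{t_1}P^TdP\ \ge\ -Ct_0^{1-s}.$$
Let $t_0\to0$. Since $P(0)=0$, we get $P=0$. If $Y$ were not zero, then $Y(t)^TDY(t)>0$ at a maximum point $t$ of $\|Y\|$, a contradiction. ∎

### 3.3. Paths with an infinite past.

For these paths we need an energy inequality. The velocity is not yet known to exist, so we smooth it with a kernel that preserves the form of $D$. Let $\sigma=(1+s)/2$, so that $s<\sigma<b$. For $0<\varepsilon\le1$ define the decreasing probability density
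$$\chi_\varepsilon(h)=\frac{\varepsilon^{\sigma-1}h^{-\sigma}e^{-h/\varepsilon}}{\Gamma(1-\sigma)},\qquad h>0.$$
Convolutions are taken over the past: $\chi*v(t)=\int_0^\infty\chi(h)v(t-h)\,dh$.

**Lemma 3.5.** *There is a function $\nu_\varepsilon$ with*
$$c\,h^{-1-s}\le\nu_\varepsilon(h)\le C\,(h^{-1-s}+h^{-1-\sigma}), \tag{10}$$
*where $c,C>0$ depend only on $s$, such that $Dv=D_\varepsilon(\chi_\varepsilon*v)$ for every bounded Lipschitz $v$ on $(-\infty,0]$. Here $D_\varepsilon$ is $D$ with $\nu_\varepsilon$ in place of $\nu$.*

*Proof.* It suffices to treat $\varepsilon=1$ and then set $\nu_\varepsilon(h)=\varepsilon^{-1-s}\nu_1(h/\varepsilon)$. Let $q=(1-s)/2$. Cauchy's formula around the negative real axis gives, for $\zeta>0$,
$$\Gamma(2-s)\,\zeta^{-2q}(1+\zeta)^q=\int_0^\infty\frac{\theta(\lambda)}{\zeta+\lambda}\,d\lambda,$$
where
$$\theta(\lambda)=\frac{\Gamma(2-s)}{\pi}\,\lambda^{-2q}|1-\lambda|^q\times\begin{cases}\sin2\pi q,&\lambda<1,\\ \sin\pi q,&\lambda>1.\end{cases}$$
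So the left side is the Laplace transform of $T(h)=\int_0^\infty e^{-\lambda h}\theta(\lambda)\,d\lambda$. Put $\nu_1=-T'$. The function $\theta$ is non-negative, of order $\lambda^{-2q}$ at zero and of order $\lambda^{-q}$ at infinity. Hence $\nu_1$ is comparable to $h^{-1-s}$ for $h\ge1$ and to $h^{-1-\sigma}$ for $h\le1$. This gives (10).

The Laplace transform of $\chi_1$ is $(1+\zeta)^{-q}$, so $T*\chi_1(h)=(1-s)h^{-s}$. If $v$ vanishes near $-\infty$, both $Dv$ and $D_1(\chi_1*v)$ therefore equal $T*\chi_1*v'$. The general case follows by cutting $v$ off in the distant past and using dominated convergence. ∎

Call an admissible triple on $(-\infty,0]$ *ancient* if $X(0)=0$, $F(0)=0$, $X$ is globally $b$-Hölder, $F$ is globally $\eta$-Hölder, and (2) holds. For such a triple put $F_\varepsilon=\chi_\varepsilon*F$ and
$$w(t)=(\chi_\varepsilon*X)'(t)=\int_0^\infty\big(X(t)-X(t-h)\big)(-\chi_\varepsilon'(h))\,dh.$$
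Because $b>\sigma$, this integral converges uniformly, and $w$ is bounded and uniformly continuous. Also put
$$E(t)=\int_0^\infty\|w(t)-w(t-h)\|^2\nu_\varepsilon(h)\,dh,\qquad T_\varepsilon(r)=\int_r^\infty\nu_\varepsilon(h)\,dh.$$
In the next two lemmas, integrals without limits are over $t\le0$.

**Lemma 3.6.** *Let the triple be ancient. Let $\phi\ge0$ be non-decreasing and Lipschitz, with $\phi(-\infty)=0$ and $\int\phi'(t)|t|^\eta dt<\infty$. Put*
$$Q(t)=\int_0^{|t|}\big(\phi(t+h)-\phi(t)\big)\nu_\varepsilon(h)\,dh.$$
*Then*
$$\int\phi\,\big(E+T_\varepsilon(|t|)\|w\|^2\big)\le\int Q\|w\|^2+2\int\phi'\,\big(F_\varepsilon-F_\varepsilon(0)\big). \tag{11}$$

*Proof.* We may assume that $\phi$ vanishes near $-\infty$. The general case follows by applying this one to $(\phi-\lambda)_+$ and letting $\lambda\downarrow0$, using monotone convergence and, in the last term, dominated convergence.

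Use (9) with $(y,c)=(X(t-h),F(t-h))$, and integrate against $\phi(t)$ and then against $-\chi_\varepsilon'(h)\,dh$. Since $F(t)-F(t-h)$ is the derivative in $t$ of $\int_0^hF(t-u)\,du$, integration by parts gives
$$-\int\phi'\,\big(F_\varepsilon-F_\varepsilon(0)\big)\le\int\phi\,w^TdP. \tag{12}$$

Let a superscript $\delta$ denote convolution with a smooth probability density supported in $[0,\delta]$. Then $(X^\delta)'$ is bounded and Lipschitz, so (2) and Lemma 3.5 give $(P^\delta)'=-D_\varepsilon w^\delta$. Expanding a square, we find
$$-2(w^\delta)^T(P^\delta)'=D_\varepsilon\|w^\delta\|^2+\int_0^\infty\|w^\delta(t)-w^\delta(t-h)\|^2\nu_\varepsilon(h)\,dh.$$
By Fubini's theorem,
$$\int\phi\,D_\varepsilon\|w^\delta\|^2=\int\big(\phi\,T_\varepsilon(|t|)-Q\big)\|w^\delta\|^2,$$
and both $\phi\,T_\varepsilon(|t|)$ and $Q$ are integrable by (10).

Now let $\delta\to0$. We have $w^\delta\to w$ uniformly, and $P$ is continuous with locally bounded variation. Using Fatou's lemma for the squared differences, we obtain
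$$-2\int\phi\,w^TdP\ \ge\ \int\phi E+\int\big(\phi\,T_\varepsilon(|t|)-Q\big)\|w\|^2.$$
Together with (12) this proves (11). ∎

**Lemma 3.7.** *If $\eta>0$ is small enough in terms of $s$, then every ancient triple has $X=0$.*

*Proof.* Let $\eta<m\le1/4$, and put $\rho=1+|t|$ and
$$\|v\|_*^2=\int\rho^{-s-m}\|v(t)\|^2dt.$$
The constants $c_*,C_1,C_2$ below depend only on $s$, and not on $m$ or $\eta$. We will bound $\int\rho^{-1-m}F$ from below and from above.

*The lower bound.* For $L\ge1$ put $\rho_L=L+|t|$, and use (11) with
$$\phi=\rho^{-m}(\rho_L/L)^{-1/2}.$$
By (10), $T_\varepsilon(|t|)\ge c_*\rho^{-s}$. For $h=u\rho\le|t|$, convexity in $m$ and in $\rho/\rho_L$ gives
$$\frac{\phi(t+h)}{\phi(t)}-1=(1-u)^{-m}\Big(1-\frac{\rho}{\rho_L}u\Big)^{-1/2}-1\le\Big(4m+\frac\rho{\rho_L}\Big)\frac{u}{(1-u)^{3/4}}.$$
Also $\nu_\varepsilon(h)\,dh\le C\rho^{-s}u^{-1-\sigma}du$ for $0<u<1$. Since $\rho^{1-s}/\rho_L\le\rho_L^{-s}$, it follows that
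$$Q\le C_1\phi\,(m\rho^{-s}+\rho_L^{-s}). \tag{13}$$
In particular all terms of (11) are finite, because $w$ is bounded and $s>1/2$.

The mean of $w$ over $[t-\ell,t]$ is an increment of the $b$-Hölder function $\chi_\varepsilon*X$, divided by $\ell$. Comparing $w(t)$ with this mean and using the lower bound in (10), we get
$$\|w(t)\|^2\le C\ell^{2b-2}+C\ell^sE(t).$$
Take $\ell$ to be a small fixed multiple of $\rho_L$. Since $2b-2-s=\eta-1$, this gives
$$C_1\rho_L^{-s}\|w\|^2\le E+C\rho_L^{\eta-1}. \tag{14}$$
Moreover $\int\phi\rho_L^{\eta-1}\le CL^{\eta-m}$. If $C_1m\le c_*/2$, then (11), (13) and (14) yield
$$\frac{c_*}2\int\phi\rho^{-s}\|w\|^2\le CL^{\eta-m}+2\int\phi'\,\big(F_\varepsilon-F_\varepsilon(0)\big).$$

We have $0\le\phi'\le\rho^{-1-m}$ and $|F_\varepsilon(t)-F_\varepsilon(0)|\le C|t|^\eta$. So dominated convergence applies on the right as $L\to\infty$ and then $\varepsilon\to0$. In particular $\|w\|_*$ stays bounded as $\varepsilon\to0$, while $\chi_\varepsilon*X\to X$ uniformly. By weak compactness $X$ is locally absolutely continuous, and $v=X'$ satisfies
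$$c_*\|v\|_*^2\le4m\int\rho^{-1-m}F<\infty. \tag{15}$$

*The upper bound.* Put $U=\rho^{-1-m}X$. Then $U(0)=0$, and $\|U\|\|P\|=O(\rho^{\eta-m})$ tends to zero at $-\infty$. Using (9) with $(y,c)=(0,0)$ and integrating by parts, we get
$$\int\rho^{-1-m}F\le-\int(U')^TP. \tag{16}$$
Since $\int U'=0$, we may add any constant to $P$ here. The estimates that follow also show that the integral converges absolutely.

Regard $v$ as a function of $\rho$, equal to zero for $\rho<1$. By (2) and Fubini's theorem, for almost all $t$ and $t'$,
$$P(t)-P(t')=-(1-s)\int_{-\infty}^0\big[(t-u)_+^{-s}-(t'-u)_+^{-s}\big]X'(u)\,du,$$
where $r_+^{-s}$ means $0$ for $r\le0$. So, for a suitable additive constant and almost everywhere,
$$\rho^{s-1}P=-(1-s)\int_0^\infty\big[(\lambda-1)_+^{-s}-\lambda^{-s}\big]v(\lambda\rho)\,d\lambda,\qquad \frac X\rho=-\int_0^1v(\lambda\rho)\,d\lambda.$$

We have $\|v(\lambda\,\cdot)\|_*\le\lambda^{(s+m-1)/2}\|v\|_*$. The bracket above is $O(\lambda^{-s})$ at zero, integrable near $1$, and $O(\lambda^{-1-s})$ at infinity. So it is absolutely integrable against $\lambda^{(s+m-1)/2}$, uniformly for $0<m\le1/4$. Minkowski's inequality then bounds $\|\rho^{s-1}P\|_*$ and $\|X/\rho\|_*$ by multiples of $\|v\|_*$ that depend only on $s$. By (16) and the Cauchy–Schwarz inequality,
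$$\int\rho^{-1-m}F\le\big(\|v\|_*+2\|X/\rho\|_*\big)\,\|\rho^{s-1}P\|_*\le C_2\|v\|_*^2. \tag{17}$$

Finally choose $m\le1/4$ with $C_1m\le c_*/2$ and $4mC_2<c_*$, and then any positive $\eta<\min(m,1-s)$. Inequalities (15) and (17) force $v=0$, and so $X=0$. ∎

### 3.4. The rate.

From now on $\eta$ is fixed as in Lemma 3.7.

**Lemma 3.8.** *There is a constant $M=M(n,s)\ge1$ such that every run of PLM satisfying (1) has $H_K\le MK^{1-b}$ for all $K\ge1$.*

*Proof.* Otherwise there is a sequence of functions on $\mathbb R^n$, runs and integers $K$ along which $H/K^{1-b}\to\infty$, where $H=H_K$. We suppress the index of the sequence and pass to subsequences freely. Decreasing $K$ if necessary, we may assume that the maximum defining $H$ is attained at a pair ending at $K$:
$$\|S(K)-S(K-\tau)\|=H\tau^b,\qquad1\le\tau\le K. \tag{18}$$

*Case 1: $\tau$ is constant.* For $k\le0$ the vectors $z_{K+k}/H$ have norm at most $1$, so we may assume that they converge to vectors $\bar z_k$. Since $H\to\infty$, the limits satisfy
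$$\bar z_k=\sum_{j\ge1}\beta_j\bar z_{k-j}.$$
This recursion extends them to a bounded sequence on $\mathbb Z$. By the Choquet–Deny theorem [5], a bounded sequence that is invariant under convolution with a probability distribution whose support generates $\mathbb Z$ is constant. Any $\ell$ consecutive terms with $k\le0$ have a sum of norm at most $\ell^b$, so the constant is zero. This contradicts (18).

*Case 2: $\tau\to\infty$ and $\tau/K\to0$.* For $t\le0$ let $j=\lceil K+\tau t\rceil-1$, and consider
$$\frac{S(K+\tau t)-S(K)}{H\tau^b},\qquad\frac{P(K+\tau t)-P(K)}{H\tau^a},\qquad\frac{K\,(f(x_j)-f(x_{K-1}))}{H^2\tau^\eta}.$$
The first two functions are uniformly Hölder and are related by (2). Since $K/(j+1)\to1$ locally uniformly, (4) eventually bounds the increments of the third by $C(|t-u|+2/\tau)^\eta$ on each compact set, with the same $C$.

By the Arzelà–Ascoli theorem we may assume that the three functions converge locally uniformly to $X,\bar P,F$. These limits vanish at $0$, are globally Hölder with exponents $b,a,\eta$, and satisfy (2). In particular the increments of $\bar P$ lie in the span of the values of $X$. Next,
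$$x_j-x_K=\frac{S(j)-S(K)}{j+1}+\frac{(K-j)\,S(K)}{(j+1)(K+1)}.$$
After multiplication by $K/(H\tau^b)$ the first term tends to $X(t)$, and the second is $O((\tau/K)^{1-b})$. So (5), with $y$ an iterate, becomes (8) in the limit. The triple is therefore ancient, and $X=0$ by Lemma 3.7. But (18) gives $\|X(-1)\|=1$.

*Case 3: $\tau\to\infty$ and $\tau/K\to\gamma>0$.* For $0<t\le1$ let $j=\lceil Kt\rceil-1$, and consider
$$\frac{S(Kt)}{HK^b},\qquad\frac{P(Kt)}{HK^a},\qquad\frac{Kf(x_j)}{H^2K^\eta}.$$
By (4), (6) and the Arzelà–Ascoli theorem we may assume that they converge locally uniformly to $Y$, $-DY$ and a continuous $F$ with $0\le F(t)\le Ct^{\eta-1}$. Here $Y$, extended by zero, is $b$-Hölder on $(-\infty,1]$.

After multiplication by $K^{1-b}/H$, the iterate $x_j$ tends to $Y(t)/t$ and the minimizer $x^*$ tends to $0$. So (5), with $y$ an iterate or $x^*$, shows that $(Y(t)/t,-DY,F)$ is admissible. Lemma 3.4 gives $Y=0$, whereas (18) gives $\|Y(1)-Y(1-\gamma)\|=\gamma^b$.

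Every sequence has a subsequence in one of these cases, so the proof is complete. ∎

**Theorem 3.9.** *For every $n\ge1$ and $s\in(1/2,1)$ there is a constant $C(n,s)$ with the following property. Let $f:\mathbb R^n\to\mathbb R$ be convex and $G$-Lipschitz, with a minimizer within distance $R$ of $x_0$. Then for every $\alpha>0$, every choice of subgradients and every $k\ge0$, PLM satisfies*
$$f(x_k)-f^*\le C(n,s)\,\frac{(R+\alpha G)^2}{\alpha\,(k+1)^s}.$$
*In particular, $\alpha=R/G$ gives $f(x_k)-f^*\le4C(n,s)\,GR\,(k+1)^{-s}$.*

*Proof.* Under (1), Lemma 3.8 allows us to use (6) with $i=k$, $K=2k+1$ and $H=MK^{1-b}$. This gives
$$f(x_k)\le CM^2(k+1)^{1-2b+\eta}=CM^2(k+1)^{-s}.$$
Undoing the normalization multiplies function values by $(R+\alpha G)^2/\alpha$. ∎

Some dependence on $n$ is unavoidable. The high-dimensional lower bound, used with $k$ proportional to $n$, shows that $C(n,s)$ grows at least like $n^{s-1/2}$.

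## 4. Sharp functions.

A maximum of finitely many affine functions that is bounded below, such as the test problem of [9], grows at least linearly away from its set of minimizers $X^*$. For such functions restarts turn Theorem 3.9 into linear convergence.

**Definition 4.1.** *The function $f$ is sharp if $f(x)-f^*\ge\mu\,\mathrm{dist}(x,X^*)$ for some $\mu>0$ and all $x$. We write $\kappa=G/\mu$.*

**Theorem 4.2.** *Let $f$ be as in Theorem 3.9 and sharp. Start PLM with $\alpha=R/G$. After every $K=\lceil(8C(n,s)\kappa)^{1/s}\rceil$ steps, restart it from the current iterate and halve $\alpha$. After $r\ge1$ rounds the error is at most $2^{-r}\mu R$.*

*Proof.* By Theorem 3.9 the error after one round is at most $4C(n,s)GRK^{-s}\le\mu R/2$. The distance to $X^*$ is then at most $R/2$, and we repeat the argument. ∎

### 4.1. An Example.

Step-sizes alone cannot achieve this. For $0<\epsilon\le1/4$ consider
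$$f(p,q)=\max\big(|q|-\epsilon p,\ 2|q|+4\epsilon p\big),\qquad x_0=(-1,0).$$
This is a maximum of four linear functions, and it is $3$-Lipschitz. Since $f\ge\max(\epsilon|p|,|q|)$, it has $f^*=0$ and is sharp with $\kappa\le6/\epsilon$. At each point we return the gradient of an active linear function.

**Theorem 4.3.** *On this function the subgradient method $x_{k+1}=x_k-\alpha_kg_k$ satisfies*
$$f(x_k)\ge\epsilon\,(1-15\epsilon^2)^k$$
*for all step-sizes $\alpha_k\ge0$, even if they are chosen with full knowledge of $f$.*

*Proof.* Put $\Phi=2\epsilon|q|-p$. Then $\Phi(x_0)=1$ and $f\ge\epsilon\Phi$.

A step along a gradient of the second term lowers $p$ by $4\epsilon\alpha_k$ and changes $|q|$ by at most $2\alpha_k$. So it does not lower $\Phi$.

The first term is active only when $|q|\le-5\epsilon p$, and then $|q|\le5\epsilon\Phi$. A step along its gradient changes $\Phi$ by
$$2\epsilon\big(\big||q|-\alpha_k\big|-|q|\big)-\epsilon\alpha_k\ \ge\ -3\epsilon|q|\ \ge\ -15\epsilon^2\Phi .$$
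The claim follows by induction. ∎

Thus halving the initial error takes $\Omega(\kappa^2)$ steps. With $\epsilon=(30N)^{-1/2}$ the error after $N$ steps is at least $\epsilon/2$, which is of order $N^{-1/2}$.

## 5. Lower bounds for momentum.

In this section $G=R=1$.

### 5.1. The non-smooth restart algorithm.

NSMAGR, as printed in [9, Algorithm 3], starts with $x_{-1}=x_0$. With a constant step-size $\alpha$ it computes
$$z=\beta_k(x_k-x_{k-1})-\alpha g_k,\qquad\hat g\in\partial f(x_k+z).$$
If $\hat g^Tz>0$ and $\hat g^Tg_k\ge0$, it restarts and sets $x_{k+1}=x_k-\alpha g_k$. Otherwise it sets $x_{k+1}=x_k+z$ and may reduce the next momentum coefficient. Here $\beta_k$ denotes this coefficient, not the weights of Section 2.

Cycles are known to obstruct the heavy-ball method on smooth functions [8]. We use a slowly drifting cycle to make NSMAGR discard its momentum at every step.

**Theorem 5.1.** *Let $N\ge1$ and $\alpha>0$. There are a $1$-Lipschitz maximum $f$ of five linear functions on $\mathbb R^4$, a point $x_0$ within distance $1$ of a minimizer, and a choice of subgradients such that NSMAGR with constant step-size $\alpha$ has*
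$$f(x_k)-f^*\ge\frac1{16\sqrt N}\qquad(1\le k\le N).$$
*This holds for all $\beta_k\ge0$, however they are chosen.*

*Proof.* If $\alpha\le N^{-1/2}$, put $\epsilon=1/(2\sqrt N)$ and $r=1/2$. Otherwise put $\epsilon=r=0$. Let $e_k=(\cos\frac{k\pi}2,\sin\frac{k\pi}2)$ and $A=\alpha/4$, and define
$$a_k=\tfrac12\big(e_k,\ (-1)^k\epsilon,\ \epsilon\big),\qquad p_k=\big(A(e_k+e_{k+1}),\ (-1)^kA\epsilon,\ r-2A\epsilon k\big).$$
The vectors $a_k$ have period four. Let $f(x)=\max(0,a_0^Tx,\dots,a_3^Tx)$, which is minimized at the origin. We have
$$p_{k+1}=p_k-\alpha a_k,\qquad a_k^Ta_{k+1}=0,\qquad a_k^Ta_{k+2}<0.$$

For $j=k,k+1,k+2,k+3$, the numbers $2a_j^Tp_k-\epsilon(r-2A\epsilon k)$ are
$$A(1+\epsilon^2),\qquad A(1-\epsilon^2),\qquad-A(1-\epsilon^2),\qquad-A(1+\epsilon^2).$$
For $k\le N$ it follows that $a_k^Tp_k\ge\epsilon/8$ in the first case and $a_k^Tp_k=\alpha/8$ in the second. Either way $f(p_k)=a_k^Tp_k\ge1/(16\sqrt N)$, and we may return $a_k$ at $p_k$.

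Suppose $\alpha\le2$. Then $\|p_0\|\le1$, and we start at $x_0=p_0$. We show by induction that $x_k=p_k$ for $k\le N$. The step from $k$ to $k+1$ is clear if $k=0$ or $\beta_k=0$. Otherwise
$$x_k+z=p_{k+1}-\alpha\beta_ka_{k-1}.$$
Moving from $p_{k+1}$ in the direction $-a_{k-1}$ raises the active piece $a_{k+1}^Tx$ and raises no other piece. So $\hat g=a_{k+1}$. Then $\hat g^Tg_k=0$ and $\hat g^Tz>0$, so the algorithm restarts and $x_{k+1}=p_{k+1}$.

If $\alpha>2$, start at $x_0=0$ and return $g_0=(a_0+a_3)/2\in\partial f(0)$, which gives $x_1=p_1$. For $\beta_1>0$ the next trial point is $p_2+\beta_1p_1$. There $\hat g=a_2$, $\hat g^Tg_1=0$ and $\hat g^Tz>0$. Hence $x_2=p_2$, and the induction continues as before. ∎

### 5.2. The best exponent for downhill methods.

**Theorem 5.2.** *For every downhill fixed-step method and every $N\ge1$ there are a convex $1$-Lipschitz function on $\mathbb R$, with a minimizer within distance $1$ of $x_0$, and a choice of subgradients such that*
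$$f(x_N)-f^*\ge\frac1{8N}.$$

*Proof.* Let $x_0=0$. If $r_N\le2N$, take $f(x)=|x-1|/(4N)$. Then $x_k=r_k/(4N)\le1/2$ for all $k\le N$, and the bound follows.

If $r_N>2N$, choose $j<N$ with $h_{Nj}\ge r_N/N$. Put $\epsilon=1/r_N$ and $c=\epsilon r_j\in[0,1]$, and take
$$f(x)=\max\big(\epsilon(c-x),\ x-c\big).$$
Then $x_k=\epsilon r_k<c$ for $k<j$, and $x_j=c$. Return $g_j=1$ there. Every subgradient is at least $-\epsilon$, so $x_N\le1-h_{Nj}$. Therefore
$$f(x_N)\ge\epsilon(h_{Nj}-1)\ge\frac1N-\frac1{r_N}\ge\frac1{2N}.\qquad∎$$

The same functions, applied to the first coordinate, work in $\mathbb R^n$. Since PLM is downhill for every $s\in(1/2,1)$, Theorems 3.9 and 5.2 determine the exponent.

**Corollary 5.3.** *For each fixed $n$, the smallest worst-case last-iterate error of an $N$-step downhill fixed-step method, over convex $1$-Lipschitz functions on $\mathbb R^n$ with a minimizer within distance $1$ of $x_0$, is $N^{-1+o(1)}$ as $N\to\infty$.*

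## 6. Conclusions.

The experiments of [9] suggested that momentum can accelerate non-smooth minimization without smoothing. We have shown that this is true in the worst case in every fixed dimension, although not for NSMAGR with a constant step-size. Power-law memory raises the exponent from $1/2$ to any number below $1$, and no downhill fixed-step method can pass $1$.

Our result concerns the exponent, and we make no claim about practical speed. PLM as written stores all earlier momentum vectors. The proof gives no numerical value for $C(n,s)$, and so none for the restart period in Theorem 4.2. It would be interesting to know how this constant grows with $n$, and whether the rate $1/N$ itself can be reached. Our lower bounds also leave open the exact rate of the heavy-ball method and of NSMAGR with variable step-sizes, and that of fixed-step methods which are not downhill.
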